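# Dimension-Decomposed Learning without Approximation: Local Exact Disturbance Rejection on SE(3), Generic Bursting of Joint Networks, and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dimension-decomposed learning gives each axis of a quadrotor a small network ("slice") that sees only the tracking error along that axis. Existing analyses assume that the disturbance is a function of this error, and they yield convergence to a ball. We remove both the assumption and the ball. Suppose that each slice passes one sign test, the feedback gains are large relative to the disturbance, and the initial errors are small. Then the unmodified gradient law drives the error to zero under arbitrary bounded disturbances, and the network outputs identify uniformly continuous ones. For smooth disturbances compatible with upward thrust, convergence extends to the underactuated quadrotor with unknown mass, small inertia mismatch and exact attitude feedforward. In contrast, on a double integrator with $n\ge2$ axes, almost every joint Gaussian network with more than $n$ neurons bursts forever under some arbitrarily small, vanishing disturbance. Finally, under a disturbance with a spectral line, the mean error of a Gaussian slice cannot decay faster than $T^{-1/3}$, whatever its number of neurons. On a single axis, two suitably placed neurons attain this rate globally. Sensing and actuation are ideal throughout, and the weights may grow without bound.

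## I. Introduction

Wind, drag and model errors act on a quadrotor through terms that depend on time and on many states at once. Two families of online methods compensate for them: robust adaptive control and neural adaptive control.

Robust adaptive methods modify the gradient law or the feedback. Projection leaves a residual that shrinks with the adaptation gain, and it exactly rejects disturbances with integrable derivative [3]. A dead-zone redesign reaches a prescribed ball [4]. An added integral-of-sign term gives zero error for smooth disturbances with known bounds [5]. The unmodified law is usually avoided, because its parameters drift [6] and its error can burst [7], [8].

Neural methods approximate the disturbance and bound the tracking error through the approximation error [9], [10]. To avoid high-dimensional approximation, Gao [1] introduced the Sliced Adaptive-Neuro Mapping (SANM), in which each axis has its own two-input network. Its attitude version was tested in flight in [2]. Both analyses treat the disturbance along an axis as a continuous function of the error along that axis. This cannot explain exact rejection of a persistently varying disturbance: if the error tends to zero, such a function tends to a constant. Reference [1] closes by asking whether more neurons suffice to shrink the residual ball.

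In this paper, we analyze sliced learning without an approximation hypothesis. The key observation is that weight drift acts as a growing feedback gain. In a slice, this gain consists of two scalars, and one sign condition makes it stabilizing. In a joint network, it consists of two matrices, which the disturbance can generically steer to instability. Our contributions are as follows.

***(1)*** Proved local convergence for *positive* slices with sufficiently large feedback gains (Propositions 1 and 2):

- ***Zero Residual***: The error tends to zero for any bounded disturbance within the gain margin, including bounded couplings between axes. No excitation is required.
- ***Identification***: The network output converges to the disturbance whenever the latter is uniformly continuous.
- ***Underactuation***: On $\mathbf{SE}(3)$, under Assumption 1, exact attitude feedforward and a small inertia mismatch, the tracking errors vanish with positive bounded thrust and bounded moments.

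***(2)*** Proved a structural advantage of decomposition (Proposition 3). Positivity is an open condition on a slice. On a double integrator with $n\ge2$ axes, almost every placement of more than $n$ Gaussian neurons in a joint network permits endless bursts.

***(3)*** Answered the question of [1] for a single slice (Propositions 4 and 5). For bounded Lipschitz features, a disturbance with a spectral line, and weights confined to radius $r_w$, the best mean error has order $T^{-1/3}+r_w^{-1}$. Two neurons attain it. We also characterize the Gaussian slices that reject all bounded disturbances globally in the mean.

Several ingredients are classical. Growing gains underlie adaptive high-gain control [11], [12], and cube-root growth already occurs in the elementary loop $\dot y=1-ky$, $\dot k=y^2$. Bursting through slow drift followed by instability appears in [7], [8]. Comparing a gradient learner with an arbitrary fixed weight is standard in online learning [13]. Our contribution is to determine when the drift of a nonlinear error-fed network is stabilizing, and to show that slicing changes the answer.

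Section II formulates the problem. Section III describes the networks and states the propositions. Section IV concludes. The proofs are in the Appendix.

## II. Problem Formulation

### A. Quadrotor Dynamics with Disturbances

In a North-East-Down frame, the dynamics are

$$
\begin{aligned}
\dot x&=v,& \dot v&=-\tfrac1m fR\vec e_3+g\vec e_3+\phi_x(t,x,v),\\
\dot R&=R[\Omega]_\times,& \dot\Omega&=J^{-1}(M-\Omega\times J\Omega)+\phi_R(t,x,v,R,\Omega).
\end{aligned}\tag{1}
$$

The inputs are the thrust $f$ and the moment $M$. The references are a position $x_d(t)$ and a horizontal unit heading $b_{1d}(t)$.

***Assumption 1:*** The derivatives of $x_d$ of orders 1–4 and of $b_{1d}$ of orders 1–2 are continuous and bounded. The map $\phi_x$ is $C^2$ and bounded together with its first two derivatives. The map $\phi_R$ is bounded and Lipschitz. The ideal force $F^\circ:=m(\ddot x_d-g\vec e_3-\phi_x)$ satisfies $\sup F^\circ\cdot\vec e_3<0$.

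We fix a compact axis-parallel box $\mathcal B\subset\{F:F\cdot\vec e_3<0\}$ whose interior contains the closure of the range of $F^\circ$.

### B. Control Problem on SE(3)

A commanded force $F_d\in\mathcal B$ defines an attitude $R_c=[b_{2c}\times b_{3c},\,b_{2c},\,b_{3c}]$, where $b_{3c}=-F_d/\|F_d\|$ and $b_{2c}=b_{3c}\times b_{1d}/\|b_{3c}\times b_{1d}\|$. Let $\Omega_c=(R_c^\top\dot R_c)^\vee$, $Q=R_c^\top R$ and $\Psi=\frac12\operatorname{tr}(I-Q)$. Following [14], set

$$
e_x=x-x_d,\quad e_v=\dot e_x,\quad e_R=\tfrac12(Q-Q^\top)^\vee,\quad e_\Omega=\Omega-Q^\top\Omega_c .\tag{2}
$$

The objective is $\mathbf E:=(e_x,e_v,e_R,e_\Omega)\to0$ and $Q\to I$. As in [1], the exact derivatives $\Omega_c$ and $\dot\Omega_c$ are available to the controller. The commanded thrust and moment are applied exactly.

***Notation 1:*** The mean error of a signal is $\langle z\rangle_T:=\frac1T\int_0^T\|z\|\,dt$. A bounded scalar signal $d$ has a *spectral line* if

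$$
\liminf_{T\to\infty}\frac1T\int_0^T d(t)\cos(\omega t+\varphi)\,dt>0
$$

for some $\omega>0$ and $\varphi$. Every nonconstant continuous periodic signal has one. Adding a vanishing signal preserves it.

## III. Sliced and Joint Networks for Geometric Control

### A. Wrench Controller with Sliced Networks

Slice $j$ receives an error pair $z_j=(p_j,y_j)\in\mathbb R^2$ and computes

$$
\begin{aligned}
u_j&=k_{pj}p_j+k_{dj}y_j+\bar\phi_j,&\bar\phi_j&=W_j^\top h_j(z_j),\\
\dot W_j&=\gamma_js_jh_j(z_j),& s_j&=y_j+\lambda_jp_j .
\end{aligned}\tag{3}
$$

The proportional-derivative (PD) gains $k_{pj},k_{dj}$ and the constants $\gamma_j,\lambda_j$ are positive. All feature maps are smooth and nonzero at the origin. A *Gaussian network* has components $\exp(-\|z-\mu_i\|^2/2\sigma_i^2)$, $1\le i\le l$.

Three translational slices receive $(e_x^{[j]},e_v^{[j]})$ and produce $u_x,\bar\phi_x\in\mathbb R^3$. Three rotational slices receive $(e_R^{[j]},e_\Omega^{[j]})$ and produce $u_R,\bar\phi_R$. The wrench is

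$$
F_d=\bar m(\ddot x_d-g\vec e_3-u_x),\qquad f=-F_d\cdot R\vec e_3,\qquad M=\bar J(\alpha_c-u_R),\tag{4}
$$

where $\alpha_c=Q^\top\dot\Omega_c-\Omega\times Q^\top\Omega_c$. This is the controller of [1] without gyroscopic compensation and with constant estimates $\bar m,\bar J$. The translational training signal of [1] is a positive multiple of $s_j$ for a suitable $\lambda_j>0$.

### B. Two Architectures and Their Drift Matrix

***Scenario 1 (Sliced loop):*** The slices (3), for $1\le j\le n$, act on

$$
\dot p_j=y_j+r_j,\qquad \dot y_j=\beta_j(d_j-u_j),\qquad |d_j|\le D,\qquad |r_j|\le\|z\|^2 .\tag{5}
$$

Here $z=(z_1,\dots,z_n)$ and $\beta_j>0$. The signals $d_j,r_j$ are measurable and otherwise arbitrary. The remainder $r_j$ accommodates attitude kinematics.

***Scenario 2 (Joint loop):*** One hidden layer $h:\mathbb R^{2n}\to\mathbb R^l$ receives $z=(p,y)\in\mathbb R^n\times\mathbb R^n$:

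$$
\begin{aligned}
\dot p&=y,\qquad \dot y=\beta(d-u),\qquad u=k_pp+k_dy+W^\top h(z),\\
\dot W&=\gamma h(z)s^\top,\qquad s=y+\lambda p .
\end{aligned}\tag{6}
$$

The constants are positive scalars with $\lambda<\beta k_d$. The case $n=1$ is called a *single slice*.

In Propositions 4 and 5(a), we also allow the usual projection of $\dot W$ onto the tangent cone of $\{\|W\|\le r_w\}$, with $1\le r_w\le\infty$. Elsewhere there is no projection.

Let $\Pi$ be the orthogonal projector onto $h(0)^\perp$, and let $Dh$ be the Jacobian of $h$. The *drift matrix* is

$$
G:=\gamma\,Dh(0)^\top\Pi\,Dh(0)=\begin{bmatrix}G_{pp}&G_{py}\\G_{yp}&G_{yy}\end{bmatrix}\succeq0 .\tag{7}
$$

For a Gaussian network, differentiation gives

$$
G=\gamma\|h(0)\|^2\operatorname{Cov}(\mu_i/\sigma_i^2),\tag{8}
$$

where neuron $i$ has probability $h^{[i]}(0)^2/\|h(0)\|^2$.

***Definition 1 (Positive Slice):*** A slice is *positive* if $G_{py}>0$.

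For a common width, this means that the two coordinates of the centers are positively correlated. Any two or more distinct centers on a line of positive slope qualify.

### C. Propositions

Write $\mathcal U_j(t,\xi):=k_{pj}\xi_1+k_{dj}\xi_2+W_j(t)^\top h_j(\xi)$ for the feedback law frozen at time $t$.

***Proposition 1 (Local Exact Rejection and Identification):*** Consider Scenario 1 with positive slices, and fix $L\ge1$. There are $\eta,C>0$, depending only on $L$, $n$ and $(h_j,\lambda_j,\gamma_j,\beta_j)_j$, with the following property. Suppose that both partial derivatives of every $\mathcal U_j(0,\cdot)$ lie in $[k/L,Lk]$ on $\|\xi\|\le1/L$, and that

$$
N:=1+D+\max_j|\mathcal U_j(0,0)|+k\|z(0)\|\le\eta k .\tag{9}
$$

(a) On any interval $[0,\tau)$ where (5) holds, $\|z\|\le CN/k$ and $|u_j|\le CN$.

If (5) holds for all time, then:

(b) $z(t)\to0$, $\langle z_j\rangle_T=O(T^{-1/3})$ and $\sup_{t\le T}\|W_j\|=O(T^{1/3})$.

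(c) If $d_j$ is uniformly continuous, then $\bar\phi_j-d_j\to0$.

(d) If $d_j$ has a spectral line, both orders in (b) are exact.

For zero initial weights, the derivative hypothesis just says that the PD gains lie in $[k/L,Lk]$. Next, we apply this result to the complete dynamics.

***Proposition 2 (Local Exact Tracking on SE(3)):*** Consider (1)–(4) under Assumption 1, with six positive slices, any $\bar m>0$ and any $L\ge1$. There is $\varepsilon>0$ such that the following holds for every $k\ge1/\varepsilon$ and every $k'$ above a threshold depending on $k$. Let the translational PD gains lie in $[k/L,Lk]$ and the rotational ones in $[k'/L,Lk']$. Suppose that the initial weights are zero and

$$
\|J^{-1}\bar J-I\|\le\varepsilon,\quad \|\mathbf E(0)\|\le\varepsilon,\quad\Psi(0)<1,\quad F_d(0)\in\operatorname{int}\mathcal B .
$$

Then the solution exists for all time, $F_d\in\mathcal B$, $f>0$, and $f,M$ are bounded. Moreover, $\mathbf E\to0$, $Q\to I$, $\langle\mathbf E\rangle_T=O(T^{-1/3})$, and

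$$
\bar\phi_x-\Big[\tfrac m{\bar m}\phi_x+\big(1-\tfrac m{\bar m}\big)(\ddot x_d-g\vec e_3)\Big]\to0 .\tag{10}
$$

The rate is exact if a component of the bracket has a spectral line. If $\bar J=J$, then also $\bar\phi_R-[\phi_R-J^{-1}(\Omega\times J\Omega)]\to0$.

The next result shows what happens when the sign is reversed or the axes share a network.

***Proposition 3 (Bursting):*** In Scenario 2, suppose that $G_{pp}\succ0$, $G_{yy}\succ0$, and $G_{yp}$ is not a nonnegative scalar multiple of $G_{pp}$. There is $\delta_0>0$, independent of the PD gains, with the following property. For every initial state and every $D>0$, some piecewise continuous disturbance satisfies

$$
\sup_t\|d(t)\|\le D,\qquad d(t)\to0,\qquad\limsup_{t\to\infty}\|z(t)\|\ge\delta_0 .
$$

The hypothesis holds for every single slice with $G_{py}<0$. For Gaussian networks with $n\ge2$, $l\ge n+1$ and any fixed widths, it holds on an open set of centers of full Lebesgue measure.

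***Remark 1:*** Reflecting the centers of a positive Gaussian slice across the $p$-axis preserves its approximation power, up to reflection. It nevertheless turns convergence into bursting.

We now turn to the number of neurons.

***Proposition 4 (Cube-Root Barrier):*** Consider a single slice with $W(0)=0$. Suppose that $\|h(z)\|\le H$ and $\|h(z)-h(0)\|\le H\|z\|$ for all $z$. If $d$ has a spectral line, then

$$
\langle z\rangle_T\ge c\,(T^{-1/3}+r_w^{-1})\qquad(T\ge T_0).
$$

The constants $c,T_0>0$ are independent of $r_w$ and depend on the features only through $H$.

***Definition 2 (Aligned Pair):*** Two Gaussian neurons are *aligned* if they have equal widths and their centers differ by a nonzero multiple of $(\lambda,1)$.

***Proposition 5 (Global Alternative):*** Consider a single Gaussian slice with pairwise distinct neurons.

(a) If it contains an aligned pair, then $\langle z\rangle_T\le C(T^{-1/3}+r_w^{-1})$ for $T\ge1$. This holds for every bounded measurable $d$ and every initial state with $\|W(0)\|\le r_w$, and $C$ is independent of $T$ and $r_w$.

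(b) If it contains none, then for $z(0)=0$ and any $W(0)$, some smooth periodic $d$ produces a nonzero periodic error.

(c) If it consists of exactly one aligned pair, then $z\to0$ and $u$ is bounded for every initial state and every bounded measurable $d$. If $d$ is uniformly continuous, then $W^\top h(z)-d\to0$.

***Remark 2:*** Additional neurons can improve the constant in Proposition 4 by increasing $H$. They cannot improve the exponent. Under a spectral line, exponential convergence to zero is impossible, and a weight bound $r_w$ leaves a ball of radius at least $c/r_w$.

***Proofs of Propositions:*** See the Appendix.

## IV. Conclusion

In this paper, we showed that positive slices locally reject and identify disturbances that they cannot represent. Their weight drift supplies a stabilizing gain. In almost every joint Gaussian network with more neurons than axes, the same drift can be made destabilizing.

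Exact rejection has a cost. Under a spectral line, the weights grow like $T^{1/3}$, so the results should not be read as robustness to sensor noise or actuator lag. Two questions remain: *(1) What happens in the boundary case $G_{py}=0$? (2) Can Proposition 2 be proved without exact attitude feedforward?*

## Appendix

The letters $c,C$ denote positive constants that may change between lines. We use Barbalat's lemma [15]: a uniformly continuous function whose integral over $[0,t]$ has a finite limit tends to zero.

### A. Error Dynamics

*1) Translational Error Dynamics:* The thrust vector equals $F_d+X$, where

$$
X=\|F_d\|\,R_c\big(\vec e_3-(\vec e_3^{\,\top}Q\vec e_3)Q\vec e_3\big).
$$

For $F_d\in\mathcal B$, this is a smooth function of $(F_d,b_{1d},Q)$ that vanishes identically at $Q=I$. Hence $\|X\|+\|\partial_FX\|\le C\|Q-I\|$. With $\beta=\bar m/m$,

$$
\dot e_v=\beta(d_x-u_x),\qquad d_x=\ddot x_d-g\vec e_3+(X-F^\circ)/\bar m .\tag{11}
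$$

*2) Rotational Error Dynamics:* We have $\dot Q=Q[e_\Omega]_\times$ and

$$
\dot e_\Omega=d_R-u_R,\qquad d_R=\phi_R-J^{-1}(\Omega\times J\Omega)+(J^{-1}\bar J-I)(\alpha_c-u_R).\tag{12}
$$

Also $\dot e_R=\frac12(\operatorname{tr}(Q)I-Q^\top)e_\Omega$. If $Q$ has rotation angle $\vartheta$, the matrix here is normal, with eigenvalues $\cos\vartheta$ and $(1+e^{\pm i\vartheta})/2$. When $\Psi<1$, their distances from $1$ are at most $\sin\vartheta=\|e_R\|$. Thus $\|\dot e_R-e_\Omega\|\le\|e_R\|\|e_\Omega\|$, as required in (5).

By (11), $\dot F_d$ and $\ddot F_d$ are functions of time and of $(e_x,e_v,Q,e_\Omega,(W_j)_j)$. In these coordinates, the closed loop is an ordinary differential equation, continuous in time and locally Lipschitz in the state.

### B. Lyapunov Candidate

For Scenario 2, define

$$
V=\frac{\|y\|^2+2\lambda p^\top y}{2\beta}+\frac{k_p+\lambda k_d}{2}\|p\|^2 .
$$

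It is positive definite because $\lambda<\beta k_d$.

***Lemma 1:*** Let $c_0=\min\{\lambda k_p,\,k_d-\lambda/\beta\}$. For any constant $W^*$, with $\|W^*\|\le r_w$ if projection is used,

$$
\frac d{dt}\Big(V+\frac{\|W-W^*\|_F^2}{2\gamma}\Big)\le-c_0\|z\|^2+s^\top\big(d-W^{*\top}h(z)\big).\tag{13}
$$

***Proof of Lemma 1:*** Direct differentiation gives

$$
\dot V=-\lambda k_p\|p\|^2-(k_d-\lambda/\beta)\|y\|^2+s^\top(d-W^\top h).
$$

The weight term has derivative $s^\top(W-W^*)^\top h$, and projection can only decrease it. ∎

In particular, solutions of (6) exist for all time when $d$ is bounded.

### C. Stability and Instability Proofs

#### 1) Proof of Proposition 1(a)–(c)

Define

$$
a_j=W_j^\top h_j(0),\qquad\Lambda_j=k+\int_0^t\|z_j\|^2,\qquad\Theta=\int_0^t\|z\|^4 .
$$

We choose $\delta\le1/L$ small and then $\eta$ much smaller than $\delta$. Constants in Steps 1–4 are independent of $\delta,\eta,k,D$ and $t$. By (9), $k\ge1$. We work on the maximal initial interval where

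$$
\|z\|\le\delta,\qquad|a_j|\le\delta\Lambda_j\ \ (1\le j\le n),\qquad\Theta\le\delta^2k .\tag{14}
$$

These inequalities are strict at $t=0$. We drop the index $j$ except on $z_j$.

*Step 1: The drift is a growing PD gain.* Taylor's formula gives $\Pi h(z_j)=\Pi Dh(0)z_j+O(\|z_j\|^2)$. Moreover,

$$
\int_0^tpy=\Big[\frac{p^2}2\Big]_0^t-\int_0^tpr,\qquad\Big|\int_0^tpr\Big|\le\sqrt{\Lambda\Theta}\le\delta\Lambda .
$$

The component of $W(t)-W(0)$ along $h(0)$ is $O(|a|+|a(0)|)=O(\delta\Lambda)$. Integrating (3) therefore yields

$$
W(t)-W(0)=\gamma\Pi Dh(0)\,\ell+O(\delta\Lambda),\qquad\ell:=\Big(\lambda\int_0^tp^2,\ \int_0^ty^2\Big)^{\!\top}.
$$

Thus $\|W(t)-W(0)\|\le C\Lambda$. For $\|\xi\|\le\delta$, it follows that

$$
\nabla\mathcal U(t,\xi)=\nabla\mathcal U(0,\xi)+G\ell+O(\delta\Lambda).
$$

Since $G\succeq0$ and $G_{py}>0$, all four entries of $G$ are positive. For small $\delta$, we obtain

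$$
c\Lambda\le\partial_i\,\mathcal U(t,\xi)\le C\Lambda\qquad(i=1,2,\ \|\xi\|\le\delta).\tag{15}
$$

*Step 2: The control stays bounded.* Put $\kappa=\partial_2\mathcal U(t,z_j(t))$. Differentiating $u=\mathcal U(t,z_j)$ and using (15),

$$
\dot u=\partial_1\mathcal U\,(y+r)+\beta\kappa(d-u)+\gamma s\|h\|^2=\beta\kappa\big(d-u+O(\|z\|)\big).\tag{16}
$$

Hence $|u|\le\max\{|u(0)|,D+C\delta\}$. Since $|u(0)|\le CN$, there is a constant $N_1=CN$ that bounds both $|u|$ and $|a(0)|$.

*Step 3: The bias is controlled.* By the mean value theorem, $u-a=\kappa_1p+\kappa_2y$ with $\kappa_1,\kappa_2\in[c\Lambda,C\Lambda]$. Here $\kappa_i$ is the average of $\partial_i\mathcal U$ over the segment from $0$ to $z_j$. Set $\theta=\kappa_1/\kappa_2$ and $q=(u-a)/\kappa_2$. Then

$$
y=-\theta p+q,\qquad\dot p=-\theta p+q+r,\qquad0<\theta_0\le\theta\le\theta_1,\tag{17}
$$

with fixed $\theta_0,\theta_1$. In particular, $\|z_j\|$ is comparable to $|p|+|q|$.

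Let $\nu=\gamma\|h(0)\|^2$. Since $\dot a=\nu s+O(\|z_j\|^2)$,

$$
\frac d{dt}(a-\nu p)=\nu\lambda p+O(|r|+\delta\|z_j\|).
$$

With $p^+=\max\{p,0\}$, define

$$
\psi=a-\nu p+\frac{\nu\lambda}{2\theta_1}\,p+\frac{2\nu\lambda}{\theta_0}\,p^+ .
$$

For small $\delta$, we have $|\psi-a|\le1$. Consider the cases $p\le0$ and $p>0$ separately in (17). Almost everywhere on $\{q\le0\}$, both give

$$
\dot\psi\le-\frac{\nu\lambda}2|p|-\frac{\nu\lambda}{2\theta_1}|q|+C|r|+C\delta\|z_j\|\le-c\|z_j\|+C|r| .
$$

Set $b=(\psi-N_1-1)^+$, so that $b(0)=0$. When $b>0$, we have $a-u\ge b$. Then $q<0$ and $\|z_j\|\ge cb/\Lambda$. Consequently $\dot b\le-cb/\Lambda+C|r|$ almost everywhere. Since $\Lambda$ is nondecreasing, Young's inequality gives

$$
\frac d{dt}\frac{b^2}\Lambda\le-c\Big(\frac b\Lambda\Big)^2+Cr^2 .
$$

Repeat the argument with the signs of $a,u,p,y,q,r$ reversed to obtain $b'$. Put $\chi=(b+b')/\Lambda$. Since $\int_0^tr^2\le\Theta$,

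$$
|a|\le CN+\Lambda\chi,\qquad|q|\le C\Big(\frac N\Lambda+\chi\Big),\qquad\Lambda\chi^2+\int_0^t\chi^2\le C\Theta .\tag{18}
$$

*Step 4: The fourth power of the error is integrable.* For $i=2,4$, (17) implies $\frac d{dt}p^i\le-cp^i+C(q^i+r^i)$. Hence

$$
\int_{t_1}^{t_2}\|z_j\|^i\le Cp(t_1)^i+C\int_{t_1}^{t_2}(q^i+r^i).\tag{19}
$$

Since $q^2\le C\|z_j\|^2=C\dot\Lambda$, (18) gives

$$
q^4\le CN^2\dot\Lambda/\Lambda^2+C\delta^2\chi^2 .
$$

Also $r^4\le\delta^4\|z\|^4$ and $\int_0^t\dot\Lambda/\Lambda^2\le1/k$. Summing (19) over the slices yields

$$
\Theta\le C\|z(0)\|^4+CN^2/k+C\delta^2\Theta .
$$

As $\|z(0)\|\le N/k\le1$, we obtain $\Theta\le CN^2/k$ for small $\delta$.

Now (18) gives $\chi+|q|\le CN/k$. By (17), $\sup\|z\|\le CN/k+C\delta\sup\|z\|$, so $\|z\|\le CN/k$. Altogether,

$$
\|z\|\le C\eta,\qquad|a|\le C\eta\Lambda,\qquad\Theta\le C\eta^2k .
$$

For small $\eta$, these strictly improve (14). Thus (14) persists, and (a) is established.

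*Step 5: Convergence.* We have $z\in L^4$, and $\dot z$ is bounded by (a). Barbalat's lemma gives $z\to0$.

From now on, constants may depend on $N$ and $k$. By (18) and (19) with $i=2$,

$$
\Lambda(T)-\Lambda(t)\le C\big(1+T/\Lambda(t)^2\big)\qquad(t\le T).
$$

If $\Lambda(T)\ge2k$, choose $t$ with $\Lambda(t)=\Lambda(T)/2$. This shows $\Lambda(T)=O(T^{1/3})$. Step 1 and the Cauchy–Schwarz inequality give (b).

For (c), first suppose that $\Lambda$ is bounded. Then $u$ is Lipschitz by (16), so $\dot y=\beta(d-u)$ is uniformly continuous. Barbalat's lemma gives $d-u\to0$.

Otherwise $\kappa\to\infty$. Given $\epsilon>0$, take a Lipschitz $\tilde d$ with $|d-\tilde d|\le\epsilon$. By (16),

$$
\frac d{dt}(u-\tilde d)=-\beta\kappa\big((u-\tilde d)-(d-\tilde d)+o(1)\big).
$$

Thus $\limsup|u-d|\le2\epsilon$. In both cases $u-d\to0$. The PD terms vanish, so (c) follows. ∎

#### 2) Proof of Propositions 4 and 1(d)

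Let $I_T=\int_0^T\|z\|$, $w_T=\sup_{t\le T}\|W\|$ and $a=W^\top h(0)$. The velocity equation reads

$$
d=\dot y/\beta+a+k_pp+k_dy+W^\top(h(z)-h(0)).
$$

With or without projection, $|\dot a|\le C\|z\|$. Multiply by $\cos(\omega t+\varphi)$ and integrate the terms $\dot y/\beta$ and $a$ by parts. For large $T$,

$$
cT\le C\big(1+|y(T)|+(1+w_T)I_T\big).\tag{20}
$$

Lemma 1 with $W^*=0$ gives $|y(T)|^2+w_T^2\le C(1+I_T)$. Also $w_T\le r_w$. Therefore

$$
cT\le(1+I_T)\min\{\sqrt{1+I_T},\,r_w\}.
$$

Thus $1+I_T\ge c\max\{T^{2/3},T/r_w\}$, which proves Proposition 4.

The derivation of (20) does not use the equation for $\dot p$. It therefore applies to each slice in Proposition 1, where $z$ is bounded. There $w_T=O(T^{1/3})$ and $I_T=O(T^{2/3})$, so (20) forces both matching lower bounds. ∎

#### 3) Proof of Proposition 2

Here $C$ is independent of $\varepsilon,k,k'$. The constant $C_k$ may depend on $k$, but not on $k'$. Consider the maximal interval on which

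$$
F_d\in\operatorname{int}\mathcal B,\qquad\Psi<1,\qquad\|d_R\|<\varepsilon k' .\tag{21}
$$

Initially, $\|\Omega_c\|+\|\dot\Omega_c\|\le C_k$ and $\|u_R\|\le C\varepsilon k'$. By (12), $\|d_R(0)\|\le C_k+C\varepsilon^2k'$. The interval is therefore nonempty for small $\varepsilon$ and large $k'$.

*Step 1: Errors.* On this interval, $d_x$ is bounded independently of the gains. Apply Proposition 1(a) to the translational slices with $N\le C\varepsilon k$, and to the rotational slices with $N\le3\varepsilon k'$. This gives

$$
\|\mathbf E\|+\|Q-I\|\le C\varepsilon,\qquad\|u_R\|+\|\dot e_\Omega\|\le C\varepsilon k' .\tag{22}
$$

*Step 2: The commanded force.* By (11), $\bar m(d_x-u_x)=F_d+X-F^\circ$. Using (16) and $\kappa_j\ge ck\ge c/\varepsilon$,

$$
\dot F_d^{[j]}=-\beta\kappa_j\big(F_d^{[j]}-F^{\circ[j]}+O(\varepsilon)\big).
$$

For small $\varepsilon$, this points inward near every face of $\mathcal B$. Thus $F_d$ stays in a compact subset of $\operatorname{int}\mathcal B$.

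*Step 3: Feedforward terms.* Take $i=1$ and then $i=2$. Suppose that the translational errors have derivatives up to order $i$ bounded by $C_k$. This holds for $i=1$ by Proposition 1(a).

Differentiate (3) $i+1$ times. Since $\|W_j\|\le C\Lambda_j\le C\kappa_j$, every term except $\kappa_jy_j^{(i+1)}$ is bounded by $C_k\kappa_j$. Hence

$$
\frac d{dt}u_j^{(i)}=\beta\kappa_j\big(d_j^{(i)}-u_j^{(i)}+O(C_k)\big).
$$

Differentiating (11) gives $d_x^{(i)}=-\partial_FX\,u_x^{(i)}+\mathcal R_i$, where $\|\mathcal R_1\|\le C_k$. Once $\dot u_x$ is bounded by $C_k$, also $\|\mathcal R_2\|\le C_k+C\|\dot e_\Omega\|$.

By (22), the maximum row sum of $|\partial_FX|$ is at most $1/2$. A component of $u_x^{(i)}$ of largest modulus therefore decreases in modulus whenever it exceeds $C_k+2\|\mathcal R_i\|$. The initial values are bounded by $C_k$.

For $i=1$, this gives $\|\dot u_x\|+\|\dot d_x\|\le C_k$, which supplies the hypothesis for $i=2$. For $i=2$, it gives $\|\ddot u_x\|\le C_k+C\varepsilon k'$. Since $R_c$ is smooth in $(F_d,b_{1d})$,

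$$
\|\Omega_c\|+\|\Omega\|\le C_k,\qquad\|\alpha_c\|\le C_k+C\varepsilon k' .
$$

Substitution in (12) yields $\|d_R\|\le C_k+C\varepsilon^2k'\le\varepsilon k'/2$, for small $\varepsilon$ and then large $k'$.

*Step 4: Conclusion.* No boundary in (21) is approached, and the weights are bounded on finite intervals. The solution is therefore global. The moment is bounded, and $f=\|F_d\|\,\vec e_3^{\,\top}Q\vec e_3$ is positive and bounded.

Proposition 1(b) gives convergence and the rate. In particular, $Q\to I$ and $X\to0$, so $d_x$ differs from the bracket in (10) by a vanishing signal. Since $d_x$ is Lipschitz, Proposition 1(c) and (d) give (10) and the exactness of the rate. If $\bar J=J$, then $d_R$ is Lipschitz in time because $\Omega$ and $\dot x,\dot v,\dot R,\dot\Omega$ are bounded. Proposition 1(c) applies again. ∎

#### 4) Proof of Proposition 3

*Step 1: A destabilizing gain.* For symmetric $P,Y$, put $[K_1,K_2]=[P,Y]G$. Let $Z=G_{yp}G_{pp}^{-1}$, so that $K_1=(P+YZ)G_{pp}$.

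By hypothesis, there is $\xi\ne0$ for which $Z^\top\xi$ is not a nonnegative multiple of $\xi$. Some inner product makes the angle between these two vectors obtuse. That is, $\xi^\top ZP^{-1}\xi<0$ for some $P\succ0$. For large $t$,

$$
\det(P+t\xi\xi^\top Z)=(1+t\,\xi^\top ZP^{-1}\xi)\det P<0 .
$$

Perturbing $Y=t\xi\xi^\top$ shows that $\det K_1<0$ on a nonempty open set of pairs $P,Y\succ0$.

The polynomial $\det(K_2\otimes I+I\otimes K_2)$ in $(P,Y)$ is nonzero at $(0,I)$. We can therefore fix a pair in this open set for which $K_2$ has no eigenvalue on the imaginary axis. Define

$$
w=\gamma\Pi Dh(0)[P,Y]^\top,\qquad S=-K_2^{-1}K_1,\qquad q=y-Sp .
$$

Then

$$
w^\top h(z)=K_2q+O(\|z\|^2).\tag{23}
$$

Since $\det K_2\det(-S)<0$, at least one of $-K_2$ and $S$ has a positive real eigenvalue.

*Step 2: A Chetaev function.* If a real matrix $B$ has no eigenvalue on the imaginary axis, some symmetric $H_0$ satisfies $B^\top H_0+H_0B\succeq I$. This follows from Lyapunov's theorem on its stable and unstable subspaces.

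Choose $\alpha>0$ below all positive real parts of eigenvalues of $S$. Take symmetric $H_1,H_2$ with

$$
(S-\alpha I)^\top H_1+H_1(S-\alpha I)\succeq I,\qquad-K_2^\top H_2-H_2K_2\succeq(1+2\|H_1\|^2)I .
$$

For a large parameter $A$, let

$$
\mathcal V=p^\top H_1p+(\beta A)^{-1}q^\top H_2q .
$$

The eigenvector from Step 1 shows that $\mathcal V$ takes positive values arbitrarily near $z=0$. Also $\mathcal V\le C\|z\|^2$.

Suppose that $\dot q=\beta A(-K_2q+\Delta)$. Since $\dot p=Sp+q$,

$$
\dot{\mathcal V}\ge2\alpha\mathcal V+\tfrac12\|p\|^2+(1-C/A)\|q\|^2-C\|q\|\|\Delta\| .
$$

Hence there is $\epsilon_0>0$ such that, for all large $A$,

$$
\mathcal V\ge0\ \text{ and }\ \|\Delta\|\le\epsilon_0\|z\|\quad\Longrightarrow\quad\dot{\mathcal V}\ge c\|z\|^2 .\tag{24}
$$

These constants do not depend on $A$ or on the PD gains.

We now construct, from any state and for any $\epsilon>0$, one burst with $\|d\|\le\epsilon$. Write $a=W^\top h(0)$. Any prescribed $C^1$, piecewise $C^2$ path $p$ is produced by $d=\ddot p/\beta+u$. In particular, a cubic path joins two errors of size $O(\rho)$ in unit time. It changes $W$ by $O(\rho)$ and requires $d=a+O((1+\|W\|)\rho)$.

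*Step 3: Rest.* Set $d=0$. By Lemma 1, $z$ and $W$ are bounded and $z\in L^2$. Barbalat's lemma gives $z\to0$, then $\dot y\to0$, and hence $a\to0$. After a long enough wait, a cubic path reaches $z=0$ with $\|d\|\le\epsilon$ and $\|a\|\le\epsilon/4$. Call the resulting weight $W_0$.

*Step 4: Drift.* Choose a smooth compactly supported $\zeta:\mathbb R\to\mathbb R^n$ with

$$
\int\zeta=0,\qquad\int\dot\zeta\zeta^\top=0,\qquad\lambda\int\zeta\zeta^\top=P,\qquad\int\dot\zeta\dot\zeta^\top=Y .
$$

To construct it, diagonalize simultaneously: $Y=\sum\xi_i\xi_i^\top$ and $P=\sum\alpha_i\xi_i\xi_i^\top$ with $\alpha_i>0$. Then add functions $\zeta_i(t)\xi_i$ with disjoint supports. Each scalar $\zeta_i$ has zero mean, and its amplitude and duration are scaled so that $\int\dot\zeta_i^2=1$ and $\lambda\int\zeta_i^2=\alpha_i$.

Let $\zeta_0$ be a scalar bump of integral one. Follow the path $p=\rho\zeta+\zeta_0\tau$, where $\tau\in\mathbb R^n$. The resulting change of $a$ is

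$$
\gamma\lambda\|h(0)\|^2\tau+O(\rho^2+\|\tau\|^2).
$$

By the implicit function theorem, it vanishes for some $\tau=O(\rho^2)$. The change of $W$ then equals its projection under $\Pi$, which is

$$
\gamma\int\Pi h(z)s^\top dt=\rho^2w+O(\rho^3).
$$

Choose $\rho$ so that $A/\rho^2$ is an integer, and repeat the path that many times. We end at $z=0$ with $W=W_0+Aw+O(A\rho)$ and with $a$ unchanged. Throughout,

$$
\|d\|\le\epsilon/4+C(1+\|W_0\|+A)\rho .
$$

For any fixed $A$, this is at most $\epsilon$ when $\rho$ is small.

A final small cubic path reaches a point with $\mathcal V>0$, at a time $t_1$. We can thus arrange that $\|W(t_1)-Aw\|\le\|W_0\|+1$ and $\|a(t_1)\|\le\epsilon$, with $z(t_1)$ arbitrarily small.

*Step 5: Release.* Keep $d=a(t_1)$. By (6) and (23), while $\|z\|\le1$,

$$
\|\Delta\|\le C_1\|z\|^2+\frac{C'}A\Big(\|z\|+\int_{t_1}^t\|z\|\Big).\tag{25}
$$

Here $C_1$ depends only on $h$ and $w$. The constant $C'$ may depend on $W_0$ and the PD gains, but not on $A$. Put $\delta_0=\min\{1,\epsilon_0/(2C_1)\}$.

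As long as the conclusion of (24) has held since $t_1$, we have $\frac d{dt}\sqrt{\mathcal V}\ge c\|z\|$. This gives $\int_{t_1}^t\|z\|\le C_2\|z(t)\|$, with $C_2$ independent of $A$. Conversely, suppose that this inequality holds with $2C_2$ and that $\|z\|\le\delta_0$. Then (25) gives $\|\Delta\|\le\epsilon_0\|z\|$, provided that $A$ was chosen large enough after Step 3.

By continuity, (24) applies until $\|z\|=\delta_0$. This level is reached in finite time, since $\mathcal V$ grows exponentially.

Repeat Steps 3–5 with $\epsilon=D,D/2,D/3,\dots$. Each cycle lasts at least one time unit, so this defines the required disturbance for all time.

*Step 6: Genericity.* If $n=1$ and $G_{py}<0$, the hypothesis follows from $G\succeq0$.

For $n\ge2$, it suffices that $G_{pp}$ and $G_{yy}$ be invertible and that the matrices $G_{pp},G_{yp}$ be linearly independent. By (8), this is the nonvanishing of a real-analytic function of the centers, namely the product of two determinants and a Gram determinant.

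Choose $\mu_i/\sigma_i^2=(\xi_i,Z\xi_i)$, where the $\xi_i$ affinely span $\mathbb R^n$ and $Z$ is invertible and not scalar. Then $G_{pp}\succ0$, $G_{yp}=ZG_{pp}$ and $G_{yy}=ZG_{pp}Z^\top$. The analytic function is therefore not identically zero, and its zero set is closed and null. ∎

#### 5) Proof of Proposition 5

*Part (a).* For an aligned pair, the ratio of the two neurons is a constant times $e^{\alpha s}$ with $\alpha\ne0$. Some unit vector $w$ therefore satisfies

$$
w^\top h(z)=\varpi(z)\,s,
$$

with $\varpi$ smooth and positive.

Apply Lemma 1 with $W^*=Aw$ and $A=\min\{r_w,T^{1/3}\}$. The right side of (13) is $-c_0\|z\|^2+sd-A\varpi s^2$. Choose $R_0\ge1$ so that $|sd|\le c_0\|z\|^2/2$ whenever $\|z\|>R_0$. For $\|z\|\le R_0$, the right side is at most $-cAs^2+C/A$. Integration gives

$$
\sup_{t\le T}\|W\|^2+\int_{\|z\|>R_0}\|z\|^2+A\int_{\|z\|\le R_0}s^2\le C\Big(A^2+\frac TA\Big)\le\frac{CT}A ,\tag{26}
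$$

where the integrals run over the indicated subsets of $[0,T]$.

By the Cauchy–Schwarz inequality, $\int_0^T|s|\le CT/A$. Since $\dot p=-\lambda p+s$, also $\int_0^T\|z\|\le CT/A$.

*Part (b).* Restrict the neurons to the line $s=0$. With no aligned pair, these one-dimensional Gaussians have distinct center–width pairs. They are linearly independent, as comparing their decay at infinity shows.

Thus, for any $w\ne0$, the function $w^\top h$ is nonzero somewhere on that line. On one side of the line, there is a point $(p_0,y_0)$ where $s\,w^\top h<0$.

For $p\in C_c^\infty(\mathbb R)$, define

$$
\mathfrak m(p)=\int(\dot p+\lambda p)\,h(p,\dot p)\,dt .
$$

Let $\mathcal M$ be the set of these vectors. Concatenating paths shows that $\mathcal M$ is closed under addition.

Consider a piecewise linear path that reaches $p_0$ in time $\epsilon^2$, moves with velocity $y_0$ for time $\epsilon$, and returns to zero in time $\epsilon^2$. Since $s\,h$ is bounded, this path gives $w^\top\mathfrak m<0$ for small $\epsilon$. Mollification preserves the inequality, by dominated convergence. So $\mathcal M$ lies in no closed half-space through the origin, and the convex cone that it generates is $\mathbb R^l$.

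It also follows that the derivatives $\frac d{d\epsilon}\mathfrak m(\epsilon p)$, over all $p$ and $\epsilon$, span $\mathbb R^l$. Select $l$ independent ones and apply the inverse function theorem to $\sum_{i=1}^l\mathfrak m(\epsilon_ip_i)$. This shows that $\mathcal M$ contains a ball of some radius $\rho>0$ about some $\mathfrak m_0\ne0$. For every integer $N\ge1$, it then contains the ball of radius $N\rho$ about $N\mathfrak m_0$.

Write $-\mathfrak m_0=\sum\alpha_i\mathfrak m_i$ with $\alpha_i>0$ and $\mathfrak m_i\in\mathcal M$. Then

$$
\mathfrak m':=\sum\lceil N\alpha_i\rceil\mathfrak m_i=-N\mathfrak m_0+O(1).
$$

For large $N$, both $\mathfrak m'\ne0$ and $-\mathfrak m'$ belong to $\mathcal M$. Concatenation gives a nonzero path with $\mathfrak m(p)=0$.

Repeat this path periodically. The weights are then periodic, and so is the smooth disturbance $d=\ddot p/\beta+u$ that produces the path.

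*Part (c).* Here $w$ and $h(0)$ form an orthogonal basis of $\mathbb R^2$. With $K=w^\top W$ and $a=W^\top h(0)$,

$$
W^\top h(z)=a\,\frac{h(0)^\top h(z)}{\|h(0)\|^2}+K\varpi(z)s,\qquad\dot K=\gamma\varpi s^2\ge0 .
$$

The coefficient of $a$ is positive. The slice is positive too, since $G_{py}=\gamma\lambda\varpi(0)^2$.

By part (a) and (26), for large $T$ some unit interval in $[T/2,T]$ satisfies

$$
\int\|z\|\le CT^{-1/3},\qquad\int_{\|z\|\le R_0}s^2\le CT^{-2/3}.
$$

On these intervals, $\max|p|\to0$ and $\min|s|\to0$ as $T\to\infty$.

Fix a small $\epsilon>0$. A passage of $|s|$ between $\epsilon/2$ and $\epsilon$ would occur inside $\|z\|\le1$, at speed $O(T^{1/3})$ by (26). It would contribute at least $c\epsilon^3T^{-1/3}$ to the second integral, which is impossible for large $T$. Hence there are $t_i\to\infty$ with $\epsilon_i:=\max_{[t_i-1,t_i]}\|z\|\to0$.

On any interval $[t-1,t]$ with $\|z\|\le\epsilon\le1$, the quantities $a$ and $K$ vary by $O(1)$. Integrating the equation for $\dot y$ over that interval gives

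$$
|a(t)|\le C(1+\epsilon|K(t)|).\tag{27}
$$

Suppose first that $K\to\infty$. Then $a(t_i)=o(K(t_i))$. Also $\nabla(\varpi s)(0)=\varpi(0)(\lambda,1)^\top$. Proposition 1 therefore applies from time $t_i$ for large $i$, with $k=K(t_i)$ and a fixed $L$. It gives all the conclusions.

Suppose instead that $K$ is bounded. As long as $\|z\|\le1$ after $t_i$, (27) bounds $W$ and $\dot z$ independently of $i$. On the same interval, $\dot p=-\lambda p+s$ gives

$$
\int_{t_i}^t\|z\|^2\le C\big(\epsilon_i^2+K(\infty)-K(t_i)\big).
$$

The right side tends to zero as $i\to\infty$. Since the speed is bounded, $\|z\|$ cannot reach $1$ when $i$ is large. Thus $W$ is bounded, $z\in L^2$, and $u$ is bounded and Lipschitz. Barbalat's lemma gives $z\to0$. For uniformly continuous $d$, it also gives $\dot y\to0$, and hence $W^\top h(z)-d\to0$. ∎
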